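# When Does Removing Outliers Preserve a Crowdsourced Ranking?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust evaluation of Quality of Experience (QoE) often discards the paired comparisons with the largest residuals and refits by least squares. We ask whether this preserves the true order when votes are dichotomous. It need not: deleting exactly the wrong votes can turn a correct ranking into an incorrect one, even with unlimited data. For uniformly sampled pairs, we prove that trimming up to the true number of outliers preserves the order on all instances if and only if the link function is log-concave on the positive half-line. Under this condition, iterative Least Trimmed Squares (iLTS), given the number of outliers, identifies them all in two least squares solves, even when they make up nearly half of the data. We give corresponding guarantees for hard thresholding and adaptive trimming. For randomly reversed votes, and for well-spread Bradley–Terry and Thurstone models, we also show that iLTS reaches the global optimum of its nonconvex objective.

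## 1 Introduction

Crowdsourced QoE studies commonly ask raters which of two stimuli is better, and aggregate the votes by least squares on the comparison graph [2]. Since some votes are wrong, it is natural to clean the data first. Xu et al. [1], extending [3], proposed three fast procedures for this: iterative Hard Thresholding (iHT), iterative Least Trimmed Squares (iLTS), and adaptive LTS (aLTS).

Their experiments use dichotomous votes with up to 40% outliers. Their sufficient conditions for iHT and iLTS, however, force the outlier fraction below $1/n$ for $n$ items. Their theorem on aLTS *assumes* that the iterates have the true order. A remark in [1, Section 2.4] supports this assumption by asserting that, in a generalized linear model with enough data, least squares keeps the true order once the minority votes are dropped. We determine exactly when that assertion holds.

Existing theory does not decide the question. Guarantees for Huber-LASSO [4], hard thresholding [5] and truncated least squares [6] treat clean observations as linear measurements plus noise. Correct dichotomous votes deviate systematically from a linear model, because three score differences cannot satisfy $s_3-s_2=s_2-s_1=s_3-s_1=1$. The consistency results of [7] and the optimal sample bounds of [8] concern untrimmed votes. Closest to our question, Csató and Rónyai [9] showed that least squares can violate acyclic preferences on an incomplete graph, and [10] gives conditions excluding this for best–worst designs. In our setting all pairs are sampled equally, and the imbalance is created by the cleaning itself.

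Our contributions are as follows.

1. We characterize the link functions for which trimming is order-consistent.
2. We give finite-sample guarantees for iLTS, iHT and aLTS on dichotomous data, with no sparsity assumption on the outliers.
3. We prove global optimality of iLTS in a class of models that includes random reversals at any rate below one half.

## 2 METHODOLOGY

This section introduces the model and states the results. All proofs are in the appendix.

### 2.1 Robust Ranking with Dichotomous Votes

There are $n\ge2$ items with true scores $s_1^*<\dots<s_n^*$. A *link* is a nondecreasing function $f:\mathbb R\to[0,1]$ with $f(z)+f(-z)=1$ and $f(z)>1/2$ for $z>0$. Each of $N$ independent votes picks a uniformly random pair $\{i,j\}$ and prefers $i$ with probability
$$p_{ij}=f(s_i^*-s_j^*).$$
Following [1], a vote for the worse item is an *outlier*, and $K^*$ is the number of outliers. A vector $\mathbf s$ is *order-consistent* if $s_1<\dots<s_n$. Scores matter only up to a common shift.

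A vote for $i$ over $j$ has residual $1-s_i+s_j$. The LTS problem is
$$\underset{\mathbf s,\ |D|\le K}{\text{minimize}}\ \sum_{\text{votes }(i\text{ over }j)\notin D}(1-s_i+s_j)^2. \tag{1}$$

A *trimming run* with budgets $K_0,K_1,\dots$ starts from the least squares fit $\mathbf s^0$ to all votes. It obtains $\mathbf s^{k+1}$ by fitting all votes except the $K_k$ with the largest absolute residuals at $\mathbf s^k$. Ties are broken arbitrarily, and budgets may depend on the data. The algorithms of [1] are as follows.

- **iLTS** uses a constant budget $K$ and stops when a deleted set repeats.
- **aLTS** records the smallest number of votes contradicting any iterate so far. It increases its budget up to this number, which it returns as $\hat K$.
- **iHT** selects $K$ votes by the same rule as iLTS, but replaces them by their current fitted values before refitting.

The *oracle estimator* is the least squares fit to exactly the correct votes.

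### 2.2 Order Consistency of Trimming

**Theorem 1 (Characterization).** *For a link $f$, the following are equivalent. Statements (b)–(d) are required to hold for every $n$ and $\mathbf s^*$, with probability tending to one as $N\to\infty$.*

*(a) $\log f$ is concave on $(0,\infty)$.*

*(b) Every iterate of every trimming run with budgets at most $K^*$ is order-consistent.*

*(c) The oracle estimator is order-consistent.*

*(d) iLTS with $K=K^*$ returns exactly the set of outliers.*

*If (a) fails, there is an instance on which the probabilities in (b)–(d) tend to zero, although untrimmed least squares is order-consistent with probability tending to one.*

**Remark 1.** After cleaning, every pair $i>j$ asks for the same score difference $1$, with weight $p_{ij}$. A win against an item lying more than $1$ below therefore pulls the winner down. Log-concavity ensures that improving an item raises its weights against nearby opponents proportionally at least as much as against distant ones. This is the classical monotone likelihood ratio property [11].

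### 2.3 iHT and iLTS with Known $K$

Define the Borda scores and two separation parameters by
$$\beta_i=\frac1n\sum_j(2p_{ij}-1),\qquad \Delta=\min_a(\beta_{a+1}-\beta_a),\qquad \mu=\min_a(2p_{a+1,a}-1).$$
They satisfy $0<2\mu/n\le\Delta\le2/n$. Below, $C$ is an absolute constant and $\delta\in(0,1)$.

**Theorem 2 (Exact outlier detection).** *Let $K=K^*$ and $N\ge Cn\Delta^{-2}\log(n/\delta)$. With probability at least $1-\delta$:*

*(i) If $f$ is log-concave on $(0,\infty)$, iLTS stops after at most two least squares solves. It returns exactly the outliers and an order-consistent score.*

*(ii) If $f$ is concave on $(0,\infty)$, every step of iHT selects exactly the outliers, and all its iterates are order-consistent.*

**Remark 2.** The order $n\Delta^{-2}\log n$ is also the minimax sample size for recovering just the ranking from the votes alone [8, Corollary 1].

Xu et al. [1] prove that iLTS ends at a local minimum of (1). The next theorem gives conditions under which the minimum is global. Consider raters with link $\Psi$ whose votes are reversed with probability $(1-\kappa)/2$, so that
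$$f=\tfrac12+\kappa\left(\Psi-\tfrac12\right),\qquad 0<\kappa\le1.$$
The largest error rate at an item, before reversal, is measured by
$$\varepsilon=\max_i\frac1n\sum_{j\ne i}\left(1-\Psi(|s_i^*-s_j^*|)\right).$$

**Theorem 3 (Global optimality of iLTS).** *Suppose that either $\Psi(z)=1$ for all $z>0$, or $\Psi$ is a distribution function with a symmetric log-concave density. There is $\varepsilon_0>0$, depending on $\Psi$ and $\kappa$ but not on $n$ or $\mathbf s^*$, with the following property. If $\varepsilon\le\varepsilon_0$, then with probability tending to one as $N\to\infty$, the output of iLTS with $K=K^*$ is the unique global minimizer of (1), up to a shift.*

**Remark 3.** The first case has $\varepsilon=0$. It is the simulation model of [1], with independent reversals at any rate below $1/2$. For equally spaced Bradley–Terry scores, $\varepsilon\le 2\log 2/(s_n^*-s_1^*)$. A sufficiently large score range therefore suffices for all $n$.

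### 2.4 Adaptive LTS with Unknown $K$

**Theorem 4 (Consistency of aLTS).** *Let $f$ be log-concave on $(0,\infty)$, and let $N\ge Cn^3\mu^{-2}\log(n/\delta)$. With probability at least $1-\delta$, all trimming runs with budgets at most $K^*$ delete only outliers and have only order-consistent iterates. In particular, aLTS returns $\hat K=K^*$ and an order-consistent score, for every admissible choice of its tuning parameters.*

**Remark 4.** The same proof covers iteratively reweighted least squares started at $\mathbf s^0$. The weight may be any nonnegative, nonincreasing function of the absolute residual that equals $1$ on $[0,1]$.

## 3 EXAMPLES

### 3.1 Standard Links

The Bradley–Terry, Thurstone, uniform and angular links are concave on $(0,\infty)$. Concavity survives averaging and random reversals at rates below $1/2$. Theorems 1, 2 and 4 thus cover crowds in which each vote comes from a random rater, with differing sensitivities and some raters answering at random.

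The Weibull link, $f(z)=1-\frac12e^{-z^\sigma}$ for $z>0$, is a standard psychometric function for two-alternative experiments [12]. It is concave when $0<\sigma\le1$. When $\sigma>1$, $\log f$ is increasing but has right derivative zero at the origin, so it is not concave. For this family, trimming is order-consistent on all instances exactly when $\sigma\le1$.

### 3.2 Perfect Cleaning Can Demote the Best Item

Model a just noticeable difference by taking $f=p_0$ on $(0,1)$ and $f=p_1>p_0$ on $[1,\infty)$. For $1\le k\le n-2$, let
$$s_j^*=\frac j{n-1}\quad(j<n),\qquad s_n^*=1+\frac k{n-1}.$$
Only the pairs $\{n,j\}$ with $j\le k$ have accuracy $p_1$. Put
$$c=\frac{p_1}{p_0}-1,\qquad u_j=\frac{2j-n-1}{n},\qquad \zeta=\frac{ck(n-k-1)}{n\,(n+c(k+1))}.$$
Substitution in the normal equations shows that the oracle estimator converges to
$$x_j=u_j-\frac{c\,(2j/n-1+\zeta)}{n+c}\ \ (j\le k),\qquad x_j=u_j\ \ (k<j<n),\qquad x_n=u_n-\zeta .$$

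The best item loses first place whenever $n\zeta>2$. This happens for $n=16$, the size used in [1], with $k=6$, $p_0=0.52$ and $p_1=0.99$. For large $n$, $k\approx(\sqrt2-1)n$ and $c$ near $1$, the best item falls behind about $(3-2\sqrt2)/2\approx8.6\%$ of the items. Without cleaning, the limiting ranking is correct.

### 3.3 Discussion

Our results assume uniform sampling and budgets at most $K^*$. Some condition on the design is necessary, by [9]. We do not claim that trimming ranks more accurately than untrimmed least squares. For iHT we prove only that concavity is sufficient. The constant $\varepsilon_0$ in Theorem 3 is not explicit. We conjecture that global optimality holds for all scores under every link satisfying Theorem 1(a), but have not proved this.

## 4 CONCLUSIONS

Removing wrong dichotomous votes reweights the comparison graph, and this can change the ranking. Log-concavity of the link on the positive half-line is exactly the condition that makes the reweighting safe on every instance. It yields exact outlier detection for iLTS and establishes the order consistency previously assumed for aLTS.

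## A Proofs

Write $\operatorname{osc}(\mathbf x)=\max_i x_i-\min_i x_i$ and $d_{ij}=x_i-x_j$. We repeatedly use Chebyshev's sum inequality: under any positive weights, two sequences monotone in the same direction have nonnegative covariance. "By reflection" means reversing the item labels and negating all scores.

### A.1 The Population Equations

Let
$$\mathcal A=\{\mathbf s:\ s_1<\dots<s_n<s_1+2\}.$$
At $\mathbf s\in\mathcal A$, correct votes have absolute residual below $1$. An outlier on a pair $i>j$ has residual $1+s_i-s_j>1$. Hence a budget $K\le K^*$ selects only outliers, and the budget $K^*$ selects all of them.

More precisely, for some $\tau$, the selected fraction $t_{ij}$ of the outliers on a pair is $1$ if $s_i-s_j>\tau$ and $0$ if $s_i-s_j<\tau$. For pairs without outliers, choose $t_{ij}$ consistently with this rule. Then $t$ is a *mask*, meaning that
$$t_{ij}\in[0,1],\qquad t_{i'j'}\ge t_{ij}\quad\text{whenever } j'\le j<i\le i'.$$

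For a mask $t$ and $i>j$, put
$$F_{ij}(d)=p_{ij}(1-d)-(1-t_{ij})\,p_{ji}(1+d),$$
and define
$$R^t_i(\mathbf x)=\sum_{j<i}F_{ij}(d_{ij})-\sum_{k>i}F_{ki}(d_{ki}).$$
We abbreviate $F_{ij}(d_{ij})$ to $F_{ij}$. For $d\ge0$,
$$2p_{ij}-1-d\ \le\ F_{ij}(d)\ \le\ p_{ij}(1-d). \tag{2}$$

We have $R^t(\mathbf x)=R^t(0)-L^t\mathbf x$, where $L^t$ is the Laplacian with weights $1-t_{ij}p_{ji}\in[\frac12,1]$. The matrix $I-L^t/n$ is stochastic with all entries at least $1/(2n)$. Therefore
$$\operatorname{osc}\big((I-L^t/n)\mathbf h\big)\le\tfrac12\operatorname{osc}(\mathbf h). \tag{3}$$

Let $\mathbf x^t$ be the centered solution of the normal equations $R^t(\mathbf x)=0$. The constant masks give $\mathbf x^0=\boldsymbol\beta$ and the limit $\mathbf x^1$ of the oracle estimator.

**Lemma 1.** *If $\mathbf x$ is nondecreasing and $b=a+1$, then*
$$n\,d_{ba}+R_b^t(\mathbf x)-R^t_a(\mathbf x)\ge2F_{ba}(0)+\Sigma^-+\Sigma^+,$$
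*where*
$$\Sigma^-=\sum_{j<a}(p_{bj}-p_{aj})(1-d_{aj}),\qquad \Sigma^+=\sum_{k>b}(p_{ka}-p_{kb})(1-d_{kb}).$$

*Proof.* We have
$$R^t_b-R^t_a=2F_{ba}+\sum_{j<a}(F_{bj}-F_{aj})+\sum_{k>b}(F_{ka}-F_{kb}).$$
Every $F_{ij}(\cdot)$ has slope at least $-1$, and $(1-t_{bj})p_{jb}\le(1-t_{aj})p_{ja}$ for $j<a$. Hence
$$F_{bj}-F_{aj}\ge(p_{bj}-p_{aj})(1-d_{aj})-d_{ba}.$$
The terms with $k>b$ are bounded by reflection, and $F_{ba}\ge F_{ba}(0)-d_{ba}$. Summing proves the claim. ∎

**Lemma 2.** *Let $f$ be log-concave on $(0,\infty)$. For every mask $t$, the vector $\mathbf x=\mathbf x^t$ satisfies*
$$x_{a+1}-x_a\ge\frac2nF_{a+1,a}(0)\quad\text{for all }a<n,\qquad \operatorname{osc}(\mathbf x)\le2-\frac2n. \tag{4}$$

*Proof.* Suppose first that $\mathbf x$ is nondecreasing. The main step is to show that, for every $a$,
$$\phi_a:=\sum_{j<a}p_{aj}(1-d_{aj})\ge0. \tag{5}$$

Since $f(0)=\frac12\le f(0+)$, the function $\log(2f)$ is concave on $[0,\infty)$ and vanishes at $0$. It is therefore subadditive, so
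$$p_{aj}\le p_{kj}\le2p_{ka}p_{aj}\qquad(j<a<k).$$
Using both sides of (2), and $1-d_{kj}\le1$, we obtain
$$\begin{aligned}F_{kj}&\le p_{aj}(1-d_{kj})+(p_{kj}-p_{aj})\\&\le p_{aj}(1-d_{aj})+p_{aj}(2p_{ka}-1-d_{ka})\\&\le p_{aj}(1-d_{aj})+p_{aj}F_{ka}.\end{aligned}$$
The normal equation at $a$ gives $\sum_{k>a}F_{ka}=\sum_{j<a}F_{aj}\le\phi_a$. Summing the normal equations over $k\ge a$ now gives
$$0=\sum_{k\ge a}\sum_{j<a}F_{kj}\le\Big(n-a+1+\sum_{j<a}p_{aj}\Big)\phi_a .$$
This proves (5).

Let $b=a+1$. By log-concavity, the nonnegative sequence $p_{bj}/p_{aj}-1$ is nondecreasing in $j<a$. The sequence $1-d_{aj}$ is also nondecreasing. Chebyshev's inequality with weights $p_{aj}$, together with (5), gives $\Sigma^-\ge0$. By reflection, $\Sigma^+\ge0$. Lemma 1 then gives the gap bound in (4).

Since $p_{nj}$ is nonincreasing in $j$, Chebyshev's inequality and $\phi_n\ge0$ give $\sum_{j<n}(1-d_{nj})\ge0$. As $\mathbf x$ is centered, this says that $x_n\le1-1/n$. By reflection, $x_1\ge-1+1/n$.

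It remains to remove the initial supposition. Consider the set of $\lambda\in[0,1]$ for which $\mathbf x^{\lambda t}$ is nondecreasing. It contains $0$ and is closed by continuity. It is also relatively open, since at each of its points all gaps are at least $2\mu/n>0$. Hence it contains $1$. ∎

For iHT, let $\mathcal P$ be the set of centered nondecreasing vectors with
$$\sum_{j\le a<k}(1-d_{kj})\ge0\qquad\text{for all }a<n.$$
Since $\sum_{j\le a<k}d_{kj}=n\sum_{k>a}x_k$, these inequalities are equivalent to
$$\sum_{k>n-r}(1-x_k)\ge \frac{r^2}n,\qquad \sum_{j\le r}(1+x_j)\ge \frac{r^2}n\qquad(1\le r\le n). \tag{6}$$

**Lemma 3.** *Let $f$ be concave on $(0,\infty)$. For $\mathbf x\in\mathcal P$ and any mask $t$, the vector $\mathbf x'=\mathbf x+R^t(\mathbf x)/n$ lies in $\mathcal P$ and satisfies (4). Moreover, $\mathbf x^t\in\mathcal P$.*

*Proof.* The inequality for the cut just below $a$ implies $\sum_{j<a}(1-d_{aj})\ge0$. By concavity, the nonnegative sequence $p_{a+1,j}-p_{aj}$ is nondecreasing in $j<a$. Chebyshev's inequality gives $\Sigma^-\ge0$, and reflection gives $\Sigma^+\ge0$. Lemma 1 yields the gap bound for $\mathbf x'$.

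By (2),
$$\sum_{j\le a<k}(1-x'_k+x'_j)=\sum_{j\le a<k}(1-d_{kj}-F_{kj})\ge\sum_{j\le a<k}(1-p_{kj})(1-d_{kj}).$$
Both factors in the last sum are nondecreasing in $j$ and nonincreasing in $k$. Chebyshev's inequality, applied in $j$ and then in $k$, shows that the sum is nonnegative. Thus $\mathbf x'\in\mathcal P$, and (6) with $r=1$ bounds its oscillation.

Finally, $0\in\mathcal P$ and $\mathcal P$ is closed. By (3), the iteration started at $0$ converges to $\mathbf x^t$. ∎

### A.2 Proof of Theorems 2 and 4

Let $m=N/\binom n2$, and let $m\hat p_{ij}$ be the number of votes for $i$ over $j$. Define $\hat R^t$, $\hat L^t$ and $\hat{\mathbf x}^t$ by using $\hat p$ in the definition of $F_{ij}$.

Fix $0<\eta\le1/(48n)$. Consider the event that, for every $i$ and every interval of indices $J\not\ni i$,
$$\Big|\sum_{j\in J}(\hat p_{ij}-p_{ij})\Big|\le n\eta,\qquad \Big|\sum_{j\in J}(\hat p_{ji}-p_{ji})\Big|\le n\eta .$$
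Each underlying count is binomial with mean at most $mn$. By Bernstein's inequality, the event fails with probability at most $2n^3e^{-2N\eta^2/(3n)}$.

On this event, the following bounds hold for all masks $t$, all $\mathbf h$, and all nondecreasing $\mathbf z$ with $\operatorname{osc}(\mathbf z)\le2$:
$$\|\hat R^t(\mathbf z)-R^t(\mathbf z)\|_\infty\le22n\eta,\qquad \|(\hat L^t-L^t)\mathbf h\|_\infty\le\frac n{24}\operatorname{osc}(\mathbf h). \tag{7}$$
The second bound uses singleton intervals. For the first, sum by parts on each side of $i$. The coefficient sequences are $1-d$ and $(1-t)(1+d)$. Their supremum norm plus total variation is at most $3$ and $8$, respectively.

*Least squares.* For $\mathbf h=\hat{\mathbf x}^t-\mathbf x^t$ we have $\hat L^t\mathbf h=\hat R^t(\mathbf x^t)$. By Lemma 2, (3) and (7),
$$\tfrac12\operatorname{osc}(\mathbf h)\le\tfrac1n\operatorname{osc}(L^t\mathbf h)\le44\eta+\tfrac1{12}\operatorname{osc}(\mathbf h).$$
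Hence $\operatorname{osc}(\mathbf h)\le106\eta$, simultaneously for all masks.

*Hard thresholding.* If $\mathbf s^k\in\mathcal A$ selects the mask $t$, the iHT step solves
$$\hat L^0(\mathbf s^{k+1}-\mathbf s^k)=\hat R^t(\mathbf s^k).$$
Compare it with $\mathbf z^0=\boldsymbol\beta$ and $\mathbf z^{k+1}=\mathbf z^k+R^t(\mathbf z^k)/n$. These vectors lie in $\mathcal P$ by Lemma 3 and satisfy the same equation without hats. Put $\mathbf h^k=\mathbf s^k-\mathbf z^k$ and $\omega_k=\operatorname{osc}(\mathbf h^k)$. Three applications of the first bound in (7) give
$$\|\hat L^0(\mathbf h^{k+1}-\mathbf h^k)+\hat L^t\mathbf h^k\|_\infty\le66n\eta.$$
The second bound in (7), together with (3), then gives
$$\omega_{k+1}\le\tfrac12\omega_k+132\eta+\tfrac1{12}(\omega_{k+1}+2\omega_k).$$
Thus $\omega_k\le528\eta$ implies $\omega_{k+1}\le528\eta$.

*Conclusion.* Say that a vector has *margin* $\gamma$ if its consecutive gaps are at least $\gamma$ and its oscillation is at most $2-\gamma$. A perturbation with oscillation below $\gamma$ leaves such a vector in $\mathcal A$.

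The vector $\boldsymbol\beta$ has margin $\Delta$. For the mask $1$, (4) gives margin $1/n\ge\Delta/2$. Take $\eta=\Delta/2000$. By induction, all iterates with budget $K^*$ lie in $\mathcal A$ and select exactly the outliers. In particular, iLTS repeats its deleted set after the second solve. This proves Theorem 2.

For an arbitrary mask, (4) gives margin $2\mu/n$. Take $\eta=\mu/(1000n)$. By induction, every trimming run with budgets at most $K^*$ stays in $\mathcal A$. Every vector in $\mathcal A$ contradicts exactly $K^*$ votes. Hence aLTS is such a run and returns $\hat K=K^*$. This proves Theorem 4. ∎

### A.3 Proof of Theorem 1

Theorems 2 and 4 show that (a) implies (b)–(d).

Suppose (a) fails, and let $f_+$ be the right-continuous version of $f$. If $\log f_+$ were concave on $(0,\infty)$, it would be continuous, forcing $f=f_+$ there. So it is not concave. Being monotone, it is not midpoint concave either. Hence there are $v,w>0$ such that the numbers $A_\ell=f_+(v+\ell w)$ satisfy
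$$A_1^2<A_0A_2 .$$
In particular, $A_1<1$.

Place an item $a$ at $v$ and an item $b$ at $v+w$. Add a group $U$ of $r$ items with distinct scores in $(-\xi,0)$, and a group $V$ of $r$ items with distinct scores in $(-w-2\xi,-w-\xi)$.

As $\xi\downarrow0$, the weights between any two groups tend to a constant, and $\mathbf x^1$ converges. Sum the limiting normal equations over $U$ and over $V$. The internal terms cancel, so the group means $x_U,x_V$ and the scores $x_a,x_b$ minimize
$$\begin{aligned}&r^2f_+(w)(1-x_U+x_V)^2+f(w)(1-x_b+x_a)^2\\&\quad+r\big[A_0(1-x_a+x_U)^2+A_1(1-x_a+x_V)^2\big]\\&\quad+r\big[A_1(1-x_b+x_U)^2+A_2(1-x_b+x_V)^2\big].\end{aligned}$$
The minimum is $O(r)$. As $r\to\infty$, all differences therefore stay bounded and $x_U-x_V\to1$. The normal equations at $a$ and $b$ give
$$x_a-x_b\ \longrightarrow\ \frac{A_0}{A_0+A_1}-\frac{A_1}{A_1+A_2}\ \in(0,1).$$

Fix $r$ large and then $\xi$ small, so that $0<x^1_a-x^1_b<1$. The following statements hold with probability tending to one as $N\to\infty$.

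The oracle estimator reverses $a$ and $b$, so (c) fails. Since $\mathbf s^0\to\boldsymbol\beta\in\mathcal A$, the untrimmed fit is order-consistent. One step with budget $K^*$ then produces the oracle estimator, so (b) fails.

Finally, $p_{ba}\le A_1<1$, so votes on $\{a,b\}$ occur in both directions. At the oracle estimator, the correct votes on this pair have larger residuals than the outliers. But the output of iLTS is a coordinatewise minimum of (1) [1, Section 2.3], so its deleted votes have the largest absolute residuals at its own fit. It cannot return the outlier set, and (d) fails. ∎

### A.4 Proof of Theorem 3

Let $g(d)=\max\{2d-d^2,0\}$, so that $\min\{(1-d)^2,1\}=1-g(d)$. Define
$$\Phi(\mathbf s)=\sum_{i\ne j}p_{ij}\,g(s_i-s_j),$$
and define $\hat\Phi$ likewise from $\hat p$. With $K=K^*$, the objective of (1), minimized over $D$, is at least $N-K^*-m\hat\Phi(\mathbf s)$. Equality holds on $\mathcal A$.

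Shortening any gap larger than $2$ between consecutive sorted coordinates to $2$ preserves $\Phi$, and leaves the vector outside $\mathcal A$. So $\Phi$ attains its supremum both on $\mathbb R^n$ and on the closed set $\mathcal A^c$.

It suffices to prove that **every maximizer of $\Phi$ lies in $\mathcal A$**. Indeed, $\hat\Phi\to\Phi$ uniformly, so all minimizers of (1) then lie in $\mathcal A$ with probability tending to one. On this open set, the objective is the least squares cost of the correct votes. The minimizer is therefore the oracle estimator. Since $f$ is concave on $(0,\infty)$, iLTS returns it by Theorem 2.

**Step 0: pure reversals.** Put $q=(1+\kappa)/2$, and let $\Phi_0$ be the objective with $p_{ij}=q$ for all $i>j$. Let $\tilde g$ be the $2$-periodic extension of $g|_{[0,2]}$. It is even, and $\tilde g\ge g$. Hence
$$q\,g(d)+(1-q)\,g(-d)\le q\,\tilde g(d)-\kappa\,\tilde g(d)\,\mathbf 1\{d\notin(0,2)\}. \tag{8}$$
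This reduces the problem to the classical optimality of equally spaced points on a circle (see, e.g., [13, Section 5.1]). We derive the quantitative form needed here.

Let $u_i=(2i-n-1)/n$, and let $z_1\le\dots\le z_n$ be the sorted residues of $\mathbf y$ modulo $2$. The quadratic $\sum_{i>j}(2d_{ij}-d_{ij}^2)$ is stationary at $\mathbf u$, and its value at $\mathbf z$ is $\sum_{i>j}\tilde g(y_i-y_j)$. Thus (8) gives
$$\Phi_0(\mathbf u)-\Phi_0(\mathbf y)\ \ge\ q\sum_{i>j}(z_i-z_j-u_i+u_j)^2+\kappa\sum_{\text{bad pairs}}\tilde g(y_i-y_j), \tag{9}$$
where a pair $i>j$ is *bad* if $y_i-y_j\notin(0,2)$.

At a maximizer of $\Phi_0$, the residues are therefore equally spaced. All the values $\tilde g(y_i-y_j)$ are then positive, so there are no bad pairs. This proves the first case.

For the second case, let $\psi$ be the density of $\Psi$. Suppose there is a sequence of instances with $\varepsilon\to0$ and maximizers $\mathbf y\notin\mathcal A$. Since $|\Phi-\Phi_0|\le\varepsilon n^2$, Step 0 forces $n\to\infty$. All limits below are along this sequence.

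**Step 1: most items are near their ideal positions.** The left side of (9) is at most $2\varepsilon n^2$. So the residues of $\mathbf y$ are asymptotically uniform on the circle. In particular, the limiting fraction of pairs with $\tilde g(y_i-y_j)<\gamma$ tends to zero with $\gamma$. By (9), only $o(n^2)$ pairs are bad.

Choose an item with index $o(n)$ that lies in $o(n)$ bad pairs, and shift its score to $-1$. All but $o(n)$ coordinates then lie in $(-1,1)$, so their empirical distribution tends to the uniform distribution there. There are only $o(n^2)$ inversions. Hence $y_i=u_i+o(1)$ for all but $o(n)$ items.

**Step 2: all items are near their ideal positions.** Move item $i$ to $v$, keeping the other items fixed. By Step 1, the terms of $\Phi$ involving $i$ sum to $\frac n2W(u_i,v)+o(n)$, uniformly in $i$ and $v$. Here
$$W(u,v)=\int_{-1}^1\big[q\,g(e_z)+(1-q)\,g(-e_z)\big]\,dz,\qquad e_z=\operatorname{sign}(u-z)\,(v-z).$$
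By (8), $W(u,v)\le q\int_0^2 g$. Equality holds exactly when $e_z\in(0,2)$ for almost every $z$, which for $u\in[-1,1]$ means $v=u$.

The function $W$ is continuous and vanishes for $|v|\ge3$. Each $y_i$ is optimal given the other coordinates, so compactness gives
$$\max_i|y_i-u_i|=o(1).$$

**Step 3: there are no inversions.** Suppose $y_a>y_b$ with $b=a+1$. By Step 2, $y_a-y_b=o(1)$. Put $G(d)=g(d)-g(-d)$ and $\nu_j=p_{bj}-p_{aj}\ge0$. Exchanging $y_a$ and $y_b$ changes $\Phi$ by
$$(2p_{ba}-1)\,g(y_a-y_b)+\sum_{j\ne a,b}\nu_j\big[G(y_a-y_j)-G(y_b-y_j)\big]. \tag{10}$$

Call $j\ne a,b$ *near* if $|j-a|\le n/5$, and *far* otherwise. The function $G$ is $2$-Lipschitz and has slope at least $1$ on $[-\frac12,\frac12]$. By Step 2, the sum in (10) is eventually at least
$$(y_a-y_b)\Big(\sum_{\text{near}}\nu_j-2\sum_{\text{far}}\nu_j\Big).$$

Take a far $j$, and any $j'$ on the same side of $a$ with $2\le|j'-a|\le n/10$. Put $\rho=|s_j^*-s_{j'}^*|$. One of $j,j'$ has at least $n/20-1$ other items within true score distance $\rho/2$. Hence $1-\Psi(\rho/2)=O(\varepsilon)$. In particular, $\rho$ is bounded away from zero, and uniformly in $j,j'$,
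$$\psi(\rho)\le\frac{1-\Psi(\rho/2)}{\rho/2}=o(1).$$

Log-concavity gives $\psi(z+\rho)\psi(0)\le\psi(z)\psi(\rho)$ for $z\ge0$. Since $\nu_j=\kappa\int_{s_a^*}^{s_b^*}\psi(v-s_j^*)\,dv$, it follows that $\nu_j\le o(1)\,\nu_{j'}$. Averaging over $j'$ and summing over $j$ gives
$$\sum_{\text{far}}\nu_j\le o(1)\sum_{\text{near}}\nu_j .$$
So (10) is eventually positive, contradicting maximality. Therefore $\mathbf y$ is nondecreasing.

**Step 4: the maximizer is $\mathbf x^1$.** By Step 2, eventually $\operatorname{osc}(\mathbf y)\le3$. Center $\mathbf y$, and put $\mathbf x=\mathbf x^1$ and $\mathbf h=\mathbf y-\mathbf x$. By Lemmas 2 and 3, $\mathbf x\in\mathcal A\cap\mathcal P$.

Let $S=\{(i,j):y_i-y_j>2\}$, and let $\alpha_i$ count the pairs of $S$ containing $i$. No item is both the upper member of one such pair and the lower member of another. The partners of a lower member form a final segment of the items, and those of an upper member form an initial segment. Hence (6) gives
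$$\begin{aligned}\sum_S(y_i-y_j-2)&=\sum_S(h_i-h_j)-\sum_S\big[(1-x_i)+(1+x_j)\big]\\&\le\sum_i\Big(\alpha_i|h_i|-\frac{\alpha_i^2}n\Big)\le\frac n4\|\mathbf h\|_2^2 .\end{aligned}$$
The definition of $\varepsilon$ gives $\sum_{i>j}p_{ij}(h_i-h_j)^2\ge(q-2\varepsilon)n\|\mathbf h\|_2^2$. Using the normal equations at $\mathbf x$, we conclude that
$$\begin{aligned}\Phi(\mathbf y)-\Phi(\mathbf x)&=-\sum_{i>j}p_{ij}(h_i-h_j)^2+\sum_Sp_{ij}(y_i-y_j)(y_i-y_j-2)\\&\le-\Big(\frac q4-2\varepsilon\Big)n\|\mathbf h\|_2^2 .\end{aligned}$$
For small $\varepsilon$, maximality forces $\mathbf y=\mathbf x\in\mathcal A$. This contradiction completes the proof. ∎
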